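# Local-to-Global Consistency for Bayesian Networks: A Directed Vorob'ev Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sub-models of a Bayesian network can be specified separately only if local distributions that agree on their overlaps always come from one distribution of the network. We determine exactly when this holds over finite state spaces, for every directed acyclic graph and every collection of clusters covering its vertices. The criterion is graphical and can be tested in polynomial time. For a complete graph it reduces to Vorob'ev's acyclicity theorem, but in general acyclicity is neither necessary nor sufficient. We also classify the collections for which the extension is always unique: they are the unions of junction trees of ancestral subnetworks. This gives an exact formula for the least possible cluster size in a decomposition of a Bayesian network.

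## I. Introduction

A Bayesian network (BN) describes a joint distribution through a directed acyclic graph (DAG). In high dimensions this distribution is rarely handled as a whole. One chooses overlapping clusters of variables, and estimates, stores and queries a table on each cluster.

This raises a question of consistency. Each table may be a legitimate margin of the network, and any two tables may agree on their overlap, while no distribution of the network has all of them as margins. If this cannot happen for a DAG $G$ and a collection of clusters $\mathcal C$, we say that $(G,\mathcal C)$ has the *extension property*. We characterize all such pairs.

**Related work.** When $G$ is complete, the model imposes no constraint. Vorob'ev [3] proved that the extension property then holds exactly when $\mathcal C$ is an acyclic hypergraph. His theorem has analogues for relations and semirings [4], [5]. Dawid and Lauritzen [6] and Massa and Lauritzen [7] studied the combination of constrained models along separators. Budroni, Miklin and Chaves [8] used such combinations to study which causal structures can be distinguished from limited margins.

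Ben-David and Rajaratnam [9] solved the Gaussian completion problem in which the given entries are the variances and the covariances on the edges of the DAG. Kim [10] showed that local Markov conditions can guarantee an extension for certain cyclic collections on a lattice. A recent quantum version of the Markov marginal problem is studied in [11].

Our starting point is the work of Heng, Hu and Sun [1]. They cut a BN along d-convex separators and reconstruct it from a tree of sub-models, and they ask for a decomposition of least cost. Their construction gives a sufficient condition for separate modelling. To our knowledge, no necessary and sufficient condition was known for a general DAG and general clusters.

**Marginal models.** On a d-convex cluster $C$, the margins of the network form the BN of the induced subgraph $G_C$ [2]. On other clusters they form a hidden-variable model, which may obey inequalities and equalities that are not conditional independences [12]. We allow all clusters. It turns out that these additional constraints play no role in the answer.

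**Main contributions.** Call a set *covered* if it lies in a cluster, and a *star* if it consists of a vertex and some of its parents. Theorem 1 states that the extension property holds if and only if both of the following hold:

1. Every nonempty covered set that is not a star is split by a d-separation inside some cluster.
2. The covered stars of $G$ are exactly the stars of a DAG whose model is contained in that of $G$.

Theorem 2 gives a polynomial-time test. Theorem 3 classifies the collections for which the extension is also unique, and Corollary 1 determines their optimal cluster size.

Several tools come from earlier work. Stars form the support of the characteristic imset [13], and splitting adapts a description of parametrizing sets by Hu and Evans [14]. Our boundaries are ordered Markov blankets in the sense of Richardson [15]. Parity distributions are standard counterexamples in marginal problems [5] and in hidden-variable models [16].

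Section II fixes notation. Section III proves the characterization and gives the test. Section IV treats optimal decompositions and local inference, and Section V concludes.

## II. Preliminaries

### A. Basic Terminology

Let $G=(V,E)$ be a DAG with $n$ vertices. We write $pa(v)$ for the parents of $v$, and $fa(v)=pa(v)\cup\{v\}$ for its family. The set $An(F)$ consists of $F$ and its ancestors, and $G_W$ is the subgraph induced on $W$. A DAG is *rooted* if it has exactly one source; this source is then an ancestor of every other vertex.

We fix a topological order $<$, to which the words *first* and *last* refer. Put $F_{<v}=\{u\in F:u<v\}$, and define $F_{\le v}$ likewise. We often write $v$ for $\{v\}$.

The moral graph of $G_{An(F)}$ is denoted by $G\langle F\rangle$. Two vertices are adjacent in it when they lie in a common family $fa(c)$ with $c\in An(F)$. In an undirected graph, $N(U)$ is the set of vertices outside $U$ with a neighbour in $U$.

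A set $T$ is a **star** with **head** $v$ if $v\in T\subseteq fa(v)$. The head is the last vertex of $T$.

**Lemma 1.** Let $U\subseteq An(F)$ and $T=N(U)\cup(U\cap F)$, with neighbours taken in $G\langle F\rangle$. Then:

- (i) every family $fa(c)$, $c\in An(F)$, that meets $U$ lies in $U\cup T$;
- (ii) every vertex of $U\setminus T$ has a directed path to $T$ whose interior lies in $U\setminus T$;
- (iii) $G\langle F\rangle$ and $G\langle T\rangle$ have the same edges incident with $U$.

*Proof.* Families are cliques, which gives (i). A vertex of $U\setminus T$ is not in $F$, so it has a child in $An(F)$. This child is in $U\cup T$ by (i), and iteration gives (ii). Hence $U\cup T\subseteq An(T)\subseteq An(F)$, and (iii) follows from (i). ∎

### B. Independence Models and Bayesian Networks

Let $I(G)$ be the set of d-separations $A\perp B\mid Z\ [G]$, and let $I(G)_C$ consist of those that involve only vertices of $C$. State spaces are finite and nonempty unless stated otherwise. The model $\mathcal M(G)$ is the set of distributions that factorize according to $G$, with zeros allowed. The set of their margins on $C$ is $\mathcal M(G,C)$.

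We use the following standard facts.

- **(F1)** [17]. We have $A\perp B\mid Z\ [G]$ if and only if $Z$ separates $A$ from $B$ in $G\langle A\cup B\cup Z\rangle$.
- **(F2)** [17]. For discrete or regular Gaussian distributions, factorization is equivalent to satisfying $I(G)$. It is also equivalent to satisfying the *ordered statements* $v\perp V_{<v}\setminus pa(v)\mid pa(v)$. It implies every independence given by separation in the moral graph.
- **(F3)** [18], [19]. Every DAG $G$ has a *faithful* discrete distribution, that is, one whose conditional independences are exactly $I(G)$. Almost every choice of linear Gaussian parameters is also faithful.

For DAGs $G$ and $H$ on $V$, it follows that $I(G)\subseteq I(H)$ if and only if $\mathcal M(H)\subseteq\mathcal M(G)$ for all state spaces. Both are equivalent to the ordered statements of $G$ being d-separations in $H$.

For $|T|\ge2$, let $\pi_T$ be the uniform distribution on the vectors of $\{0,1\}^T$ with even sum.

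**Lemma 2.** Every proper margin of $\pi_T$ is uniform. If $T$ is not a star, then $\pi_T\notin\mathcal M(G_T)$.

*Proof.* The first claim is immediate. Let $v$ be the last vertex of $T$. Under $\pi_T$, the variable $X_v$ is determined by $X_{T\setminus v}$ but independent of every proper subvector of it. The ordered statement for $v$ therefore requires $T\subseteq fa(v)$. ∎

## III. Extension of Local Models

### A. Separating Covers and Cores

A *cover* is a collection $\mathcal C$ of subsets of $V$, called *clusters*, whose union is $V$. A set is **covered** if it is contained in a cluster.

A system of distributions $(P_C)_{C\in\mathcal C}$ is *consistent* if any two of them agree on the intersection of their clusters. It is *admissible* if, in addition, $P_C\in\mathcal M(G,C)$ for every $C$. An *extension* is a distribution on $V$ with margins $P_C$.

**Definition 1 (Extension property).** The pair $(G,\mathcal C)$ has the **extension property** if, for all finite state spaces, every admissible system has an extension in $\mathcal M(G)$.

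This property is *hereditary*. Giving a single state to each variable outside $W$ shows that it passes to $(G_W,\{C\cap W:C\in\mathcal C\})$.

**Definition 2 (Separating cover).** A set $T$ is **split** by $(u,w,Z)$ if $u,w$ are distinct vertices of $T$, the set $Z\cup\{u,w\}$ is a covered superset of $T$, and $u\perp w\mid Z\ [G]$. The cover is **separating** if every nonempty covered set is a star or is split.

By (F1), $Z$ may be replaced by $Z\cap An(T)$. We always do so, and then $Z$ separates $u$ from $w$ in $G\langle T\rangle$.

**Definition 3 (Core).** A **core** of $(G,\mathcal C)$ is a DAG $H$ on $V$ such that $I(G)\subseteq I(H)$ and the stars of $H$ are exactly the covered stars of $G$.

If every family of $G$ is covered, then $G$ is a core.

**Example 1.**

(a) Take $a\to t\leftarrow b$ with clusters $\{a,t\},\{b,t\}$. This cover is acyclic and separating, but has no core. The local requirements $X_a=X_t$ and $X_b=X_t$, for fair bits, contradict $a\perp b$.

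(b) Take $a\to m\to b$ with all three pairs as clusters. Here $G$ is a core, but $\{a,b\}$ is not split. One cannot have $X_a=X_b$ a fair bit while $X_m$ is constant.

(c) Let $pa(s)=\{x,y\}$ and $pa(a)=\{x,y,s\}$, where $x,y$ are sources. The cover $\{x,y,a\},\{a,s\}$ is separating. The DAG with edges $x\to a$, $y\to a$, $a\to s$ is a core. A core may thus have to reverse edges of $G$.

### B. Boundaries

Let $F$ be nonempty with last vertex $v$. Let $U(F)$ be the component of $v$ in $G\langle F\rangle-(F\setminus v)$, and put
$$L(F)=U(F)\setminus v,\qquad \partial F=\{v\}\cup N(U(F))\subseteq F .$$
By (F1),
$$v\perp F\setminus\partial F\mid \partial F\setminus v\ \ [G].\tag{1}$$
By Lemma 1, the set $T=\partial F$ satisfies $U(T)=U(F)$ and $\partial T=T$. Since $v$ has no child in $An(F)$, its neighbours in $G\langle F\rangle$ are its parents, and these are pairwise adjacent.

For a cluster $C\ni v$, write $\partial_vC=\partial(C_{\le v})$.

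**Lemma 3.** The following statements are equivalent:

- (i) $\mathcal C$ is separating;
- (ii) whenever $v\in C\in\mathcal C$, either $T=\partial_vC$ is a star, or $T\cup x$ is covered for some $x\in L(T)$;
- (iii) whenever $v\in C\in\mathcal C$, there are clusters $C=C_0,\dots,C_k$ such that $\partial_vC_i\subseteq C_{i+1}$ for $i<k$, and $\partial_vC_k$ is a star.

*Proof.* (i)⇒(ii). Suppose that $T=\partial_vC$ is not a star, and let $(u,w,Z)$ split it. Each of $u,w$ is either $v$ or a neighbour of the connected set $U(T)$. So they are joined in $G\langle T\rangle$ by a path with interior in $U(T)$. If $v$ is an interior vertex, we can bypass it, because its neighbours are pairwise adjacent. Thus $Z$ contains some $x\in L(T)$, and $T\cup x$ is covered.

(ii)⇒(iii). Fix a faithful discrete distribution, and let $h(C)$ be the conditional entropy $\operatorname{Ent}(X_v\mid X_{C_{<v}})$. Suppose that $T=\partial_vC$ is not a star. Choose $x\in L(T)$ and a cluster $C'\supseteq T\cup x$. Then $x<v$, and $T\setminus v$ does not separate $x$ from $v$ in $G\langle T\cup x\rangle=G\langle T\rangle$. By faithfulness and (1),
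$$h(C')\le \operatorname{Ent}(X_v\mid X_{T\setminus v},X_x)<\operatorname{Ent}(X_v\mid X_{T\setminus v})=h(C).$$
Repeating the step from $C$ to $C'$ must therefore end at a star.

(iii)⇒(i). Let $T$ be nonempty, covered and not split, with last vertex $v$. Every cluster $C\supseteq T$ satisfies $T\subseteq\partial_vC$. Otherwise, for $u\in T\setminus\partial_vC$, statement (1) would give $v\perp u\mid C_{<v}\setminus u$, which splits $T$. Following the sequence in (iii), we find that $T$ lies in a star with head $v$. Hence $T$ is a star. ∎

### C. Sufficiency

We first show that no cluster can distinguish $G$ from its core by conditional independence.

**Lemma 4.** If $\mathcal C$ is separating and $H$ is a core, then $I(H)_C=I(G)_C$ for every cluster $C$.

*Proof.* The stars of size two are the edges. So the adjacent pairs of $H$ are the covered adjacent pairs of $G$.

By (F3), there are Gaussian correlation matrices $\Sigma$ that are faithful to $G$ and arbitrarily close to the identity. Define a symmetric matrix $\Sigma'$ with unit diagonal along a topological order of $H$, as in [9]. For $B=pa_H(v)$, set $\Sigma'_{vB}=\Sigma_{vB}$, and for every other earlier vertex $x$ set
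$$\Sigma'_{vx}=\Sigma'_{vB}(\Sigma'_{BB})^{-1}\Sigma'_{Bx}.$$
Such a product is zero when its middle index set is empty. As $\Sigma$ tends to the identity, so does $\Sigma'$. Thus we may assume that $\Sigma'$ is positive definite. It satisfies the ordered statements of $H$, hence $I(H)$, and hence $I(G)$.

Let $\delta$ be the maximum of $|\Sigma_{uw}-\Sigma'_{uw}|$ over covered sets $\{u,w\}$. The difference is zero on the diagonal and on covered adjacent pairs. A covered non-adjacent pair is split by some $(u,w,Z)$. Both matrices then satisfy
$$\Sigma_{uw}=\Sigma_{uZ}(\Sigma_{ZZ})^{-1}\Sigma_{Zw}.$$
The right side is a smooth function of covered entries only, and its derivative vanishes at the identity. For $\Sigma$ close enough to the identity, the mean value theorem gives $\delta\le\delta/2$. Hence $\Sigma_{CC}=\Sigma'_{CC}$ for every cluster.

Each statement of $I(H)_C$ therefore holds for $\Sigma$, and belongs to $I(G)$ by faithfulness. The reverse inclusion is part of Definition 3. ∎

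**Proposition 1.** Let $\mathcal C$ be separating, with core $H$. Every consistent system in which each $P_C$ satisfies $I(G)_C$ has exactly one extension in $\mathcal M(H)$.

*Proof.* By Lemma 4, the cover is separating for $H$, and each $P_C$ satisfies $I(H)_C$. In this proof the order, families and boundaries are those of $H$.

For a covered set $F$, let $P_F$ be the common margin of the clusters containing it. The families of $H$ are stars, so they are covered. Define
$$R(x)=\prod_{v\in V}P_{fa(v)}(x_v\mid x_{pa(v)}),\tag{2}$$
choosing conditional distributions arbitrarily on null events. Then $R\in\mathcal M(H)$, and any extension in $\mathcal M(H)$ must equal $R$.

Call a covered set $F$ *correct* if $R_F=P_F$. Assume inductively that all covered subsets of $V_{<v}$ are correct. Then $pa(v)$ is correct, so $fa(v)$ is correct, and so is every star with head $v$.

For a cluster $C\ni v$, both $R$ and $P_C$ satisfy (1). Each therefore obeys
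$$P(x_{C_{\le v}})=P(x_{C_{<v}})\,P(x_v\mid x_{\partial_vC\setminus v}).\tag{3}$$
Hence $C_{\le v}$ is correct whenever $\partial_vC$ is. Apply this along the sequence in Lemma 3(iii), from $C_k$ back to $C_0$. It shows that $C_{\le v}$ is correct for every cluster $C\ni v$, which completes the induction. ∎

### D. Necessity

Throughout this subsection, $(G,\mathcal C)$ has the extension property.

**Proposition 2.** The cover $\mathcal C$ is separating.

*Proof.* Suppose that Lemma 3(ii) fails. Then there is a covered non-star $T=\partial T$, with last vertex $v$, such that no cluster containing $T$ meets $L=L(T)$. Put $U=L\cup v$. We construct $R\in\mathcal M(G)$ with $R_T=\pi_T$, under which every variable outside $T\cup L$ is zero.

Say that $x$ *reaches* $d\in T$ if there is a directed path from $x$ to $d$ with interior in $L$. For $x\in L$, let $D(x)$ be the set of vertices of $T$ that $x$ reaches. It is nonempty by Lemma 1. Put $D(v)=\{v\}$ and $D=\bigcup_{x\in U}D(x)$. *Link* two vertices of $D$ if they lie in a common set $D(x)$.

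Suppose that $x\in U\cap fa(c)$ with $c\in An(T)$. By Lemma 1, $c\in L\cup T$. Moreover, $x=v$ forces $c=v$. Consequently,
$$D(c)\subseteq D(x)\ \text{ if }c\in L,\qquad c\in D(x)\ \text{ if }c\in T.\tag{4}$$
If $x,x'\in U$ are adjacent in $G\langle T\rangle$, then (4) shows that $D(x)$ meets $D(x')$. Since $U$ is connected, the graph of links on $D$ is connected.

Each $s\in T\setminus D$ has a neighbour in $U$, so it lies in a family $fa(c)$, $c\in An(T)$, that meets $U$. By (4), $c\in L\cup D$. Hence $s$ is a parent of $c$, and $s$ reaches a vertex of $D$.

Choose a spanning tree of the links. For each tree edge, generate a fair bit at a vertex of $L$ that reaches both ends, and send it to both ends. For each $s\in T\setminus D$, let $X_s$ be a fair bit and send it to one vertex of $D$ that $s$ reaches. Take these $|T|-1$ bits to be independent. The vertices of $L$ have one coordinate for each bit, and forward the bits along the chosen directed paths. For $d\in D$, let $X_d$ be the sum modulo 2 of the bits sent to $d$. Set all remaining variables and coordinates to zero.

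This defines $R\in\mathcal M(G)$. Every bit occurs twice in $\sum_{s\in T}X_s$, so the sum is even. All bits can be recovered from $X_T$ by successively removing leaves of the tree. Thus $R_T=\pi_T$.

Now let $Q$ have margin $\pi_T$, with all other variables zero. If a cluster $C$ contains $T$, it misses $L$, and $Q_C=R_C$. Otherwise $Q_C$ is a product distribution. So $(Q_C)$ is admissible. Its only extension is $Q$, because $T$ and all singletons are covered. But $Q\notin\mathcal M(G)$ by Lemma 2, a contradiction. ∎

It remains to construct a core. Let $\Gamma$ be the undirected graph on $V$ formed by the covered edges of $G$. A **$\Gamma$-collider** is a configuration $a\to t\leftarrow b$ with both edges in $\Gamma$ and with $a,b$ non-adjacent in $G$. We call $a$ and $b$ its *tails*.

**Lemma 5.** Let $T,Y$ be disjoint nonempty sets such that:

- (a) $G$ has no edge from $Y$ to $T$;
- (b) $\Gamma_Y$ is connected, and each vertex of $T$ has a $\Gamma$-neighbour in $Y$;
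- (c) $G_Y$ is rooted, and its source $y_0$ satisfies $T\subseteq pa(y_0)$.

If $T$ is covered, or if $T$ is not a star, then $T\cup y$ is a covered star for some $y\in Y$.

*Proof.* The case $|T|=1$ follows from (b). Assume $|T|\ge2$ and, by heredity, $V=T\cup Y$.

Suppose first that no set $T\cup y$ is covered. Let $Q$ be the distribution under which $X_T\sim\pi_T$ and $X_y=X_T\in\{0,1\}^T$ for every $y\in Y$. If $T$ is a cluster, give it the uniform distribution on $\{0,1\}^T$. Every other cluster $C$ omits some $s\in T$; give it $Q_C$. This system is consistent by Lemma 2.

To see that $Q_C\in\mathcal M(G,C)$, make $X_T$ uniform. Let $X_{y_0}$ be the even vector that agrees with $X_{T\setminus s}$, and let each other vertex of $Y$ copy a parent in $Y$. The resulting margin on $C$ is $Q_C$. So the system is admissible, and it has an extension $P\in\mathcal M(G)$.

By (b), under $P$ all the variables $X_y$ equal one uniformly distributed even vector, and each $X_s$ equals its $s$-th coordinate. Thus $P_T=\pi_T$. If $T$ is covered, this contradicts the prescribed uniform margin. If $T$ is not a star, it contradicts Lemma 2, since $P_T\in\mathcal M(G_T)$ by (a).

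We may therefore choose the first $y\in Y$ for which $T\cup y$ is covered. Suppose that $(u,w,Z)$ splits $T\cup y$. Since $Z\subseteq An(T\cup y)$, the choice of $y$ gives $Z\cup\{u,w\}=T\cup y$. In $G\langle T\cup y\rangle$, any two vertices of $T$ are adjacent, as parents of $y_0$. Each is also joined to $y$ by a directed path through $Y$. So $Z$ does not separate $u$ from $w$. Hence $T\cup y$ is not split, and it is a star by Proposition 2. ∎

**Lemma 6.** If $W$ is nonempty, $\Gamma_W$ is connected, and $W$ contains no $\Gamma$-collider, then $G_W$ is rooted.

*Proof.* We use induction on $|W|$. Suppose that $G_W$ has two sources $s,s'$. They are non-adjacent, so a path between them in $\Gamma_W$ has a nonempty interior $Y$.

By induction, $G_Y$, $G_{Y\cup s}$ and $G_{Y\cup s'}$ are rooted. The source of $G_Y$ must therefore be a child of both $s$ and $s'$. Apply Lemma 5 to the non-star $\{s,s'\}$. It gives a covered star $\{s,s',y\}$ with $y\in Y$, and this is a $\Gamma$-collider, a contradiction. ∎

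**Lemma 7.** Every chordless cycle of $\Gamma$ of length at least four contains a $\Gamma$-collider.

*Proof.* Suppose not. By heredity, assume that $V$ is the cycle $t,p_1,\dots,p_k$, with $t$ last. By Lemma 6, every arc of the cycle induces a rooted subgraph of $G$. Call a set containing $t$ *wide* if it lies in neither $\{t,p_1\}$ nor $\{t,p_k\}$.

Suppose that $C$ is a wide cluster. Let $i$ and $j$ be the least and greatest indices with $p_i,p_j\in C$. Then $i<k$ and $j>1$. The source of the arc $t,p_1,\dots,p_i$ has directed paths to $t$ and to $p_i$ within that arc. Hence $G\langle C\rangle$ has a path from $t$ to $p_i$ whose interior avoids $C$, and $p_i\in\partial_tC$. Likewise $p_j\in\partial_tC$, so $\partial_tC$ is wide.

Proposition 2 and Lemma 3(iii) now give a wide covered star with head $t$. The only $\Gamma$-neighbours of $t$ are $p_1$ and $p_k$, so this star is $\{p_1,t,p_k\}$. If $p_1,p_k$ are adjacent in $G$, they form a chord in $\Gamma$. Otherwise they are the tails of a $\Gamma$-collider. Both are excluded, so no cluster is wide.

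Now take fair bits. On each cluster that omits $t$, make all variables equal. These are margins of $\mathcal M(G)$, since $G_{V\setminus t}$ is rooted. On the remaining clusters, require $X_t=X_{p_1}$ and $X_t\ne X_{p_k}$, where applicable. This system is admissible. An extension would satisfy $X_t=X_{p_1}=\dots=X_{p_k}\neq X_t$, a contradiction. ∎

**Proposition 3.** The pair $(G,\mathcal C)$ has a core.

*Proof.* We use induction on $|V|$, the empty case being trivial. We find a set $Y$ that can be placed at the end of a core.

*Step 1: choice of $Y$.* If there is no $\Gamma$-collider, put $Y=V$ and $A=S=\varnothing$. Otherwise let $a$ be the last vertex that is a tail, say of $a\to t\leftarrow b$. Put $A=V_{\le a}$, let $Y$ be the component of $t$ in $\Gamma-A$, and let $S=N_\Gamma(Y)\subseteq A$. In both cases $S$ precedes $Y$, and no vertex of $Y$ is a tail.

We claim that $S$ is covered. Only the second case needs proof. The last vertex of $S$ is $a$, which is not adjacent to $b\in S$. So $S$ is not a star.

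A $\Gamma$-collider has two tails. Hence, by Lemma 6, $G_Y$ and all the graphs $G_{Y\cup s}$, $s\in S$, are rooted. Each $s\in S$ is therefore a parent of the source of $G_Y$. Lemma 5 with $T=S$ proves the claim.

*Step 2: a chordal graph.* Let $\Delta$ be obtained from $\Gamma_{S\cup Y}$ by making $S$ complete. Suppose that $\Delta$ has a chordless cycle of length at least four, with vertex set $W$. At most two vertices of $W$ lie in $S$. If there are two, they are consecutive and have no common neighbour on the cycle. Hence $W$ contains no $\Gamma$-collider.

By Lemma 7, the cycle uses a pair $s,s'\in S$ that is not an edge of $\Gamma$. Since $S$ is covered, $s$ and $s'$ are non-adjacent in $G$. Both are then sources of $G_W$. But $\Gamma_W$ is a path, so this contradicts Lemma 6. Thus $\Delta$ is chordal.

A chordal graph is complete or has two non-adjacent simplicial vertices [20]. We can therefore remove simplicial vertices outside $S$ until only $S$ remains. In reverse order, this lists $Y$ as $y_1,\dots,y_r$ so that the $\Delta$-neighbours of $y_i$ in $S\cup\{y_1,\dots,y_{i-1}\}$ form a clique.

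By heredity and induction, the pair restricted to $V\setminus Y$ has a core $H_0$. Let $H$ be obtained from $H_0$ by adding $y_1,\dots,y_r$, with these cliques as parent sets.

*Step 3: the stars of $H$.* By the choice of $H_0$, we need only consider sets that meet $Y$. Such a set is a star of $H$ exactly when it is a clique of $\Delta$.

Let $T$ be a covered star of $G$ that meets $Y$. Its head is outside $A$, and is equal or $\Gamma$-adjacent to a vertex of $Y$. So the head is in $Y$, and $T\subseteq S\cup Y$. Two vertices of $T$ that are non-adjacent in $\Gamma$ are non-adjacent in $G$, because $T$ is covered. They are then tails, and so lie in $S$. Thus $T$ is a clique of $\Delta$.

Conversely, let $T$ be a clique of $\Delta$ that meets $Y$. Its last vertex $y$, in the order of $G$, lies in $Y$ and is $\Gamma$-adjacent to all the others. So $T$ is a star of $G$. The set $T\setminus y$ is covered, either because it lies in $S$ or by induction on $|T|$. If it is empty, $T$ is a covered singleton. Otherwise Lemma 5, applied to $T\setminus y$ and $\{y\}$, shows that $T$ is covered.

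*Step 4: inclusion of models.* For $y\in Y$, using the order of $G$, put
$$B_y=(V\setminus Y)\cup Y_{<y},\qquad Z_y=pa_G(y)\cap(S\cup Y).$$
We show that $Z_y$ separates $y$ from $B_y\setminus Z_y$ in the moral graph of $H$. Every edge of that graph incident with $Y$ is an edge of $\Gamma$, because the families of $H$ that meet $Y$ are cliques of $\Delta$.

Follow a path from $y$ up to its first vertex $x$ in $B_y$, and let $W$ be the vertex set of this segment. Then $W\setminus x\subseteq Y$, and $x\in S\cup Y_{<y}$. So $x$ and $y$ are the first two vertices of $W$ in the order of $G$. Also, $\Gamma_W$ is connected and $W$ contains at most one tail. By Lemma 6, $G_W$ is rooted, which forces $x\to y$. Hence $x\in Z_y$, as required.

By (F2), every $P\in\mathcal M(H)$ now satisfies
$$P(x)=P(x_{V\setminus Y})\prod_{y\in Y}P(x_y\mid x_{Z_y}).$$
The first factor belongs to $\mathcal M(H_0)\subseteq\mathcal M(G_{V\setminus Y})$. So $P$ factorizes according to a subgraph of $G$. Therefore $\mathcal M(H)\subseteq\mathcal M(G)$, and $H$ is a core. ∎

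### E. The Characterization and an Efficient Test

**Theorem 1.** For every DAG $G$ and every cover $\mathcal C$, the following statements are equivalent:

- (i) $(G,\mathcal C)$ has the extension property;
- (ii) for all finite state spaces, every consistent system in which each $P_C$ satisfies $I(G)_C$ has an extension in $\mathcal M(G)$;
- (iii) $\mathcal C$ is separating and $(G,\mathcal C)$ has a core.

In this case, formula (2), applied to any core, gives an extension.

*Proof.* Propositions 2 and 3 give (i)⇒(iii). Proposition 1 gives (iii)⇒(ii) and the formula. Every member of $\mathcal M(G,C)$ satisfies $I(G)_C$, so (ii)⇒(i). ∎

Under these conditions, consistency and the local conditional independences thus imply every other constraint of every marginal model $\mathcal M(G,C)$.

**Remark 1 (Vorob'ev's theorem).** If $G$ is complete, every nonempty set is a star, so every cover is separating. A core is then a DAG whose stars are the nonempty covered sets. Each of its nonempty parent sets lies in an earlier family, which is the running intersection property. Conversely, the maximal clusters of an acyclic cover are the maximal cliques of a chordal graph, and an acyclic orientation of that graph without v-structures is a core. So Theorem 1 reduces to the acyclicity criterion of [3].

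**Remark 2 (State spaces and zeros).** Section III-D uses at most $2^n$ states per variable, and a counterexample remains one when unused states are added. Theorem 1 therefore also holds for any fixed state spaces with at least $2^n$ elements each.

The failures are not caused by zeros. The extendable systems form a compact set, and each of our counterexamples is a limit of strictly positive admissible systems. To obtain these, replace constant variables by independent, nearly constant ones. Then add a little independent noise to $X_v$ in Proposition 2, and to each copying step in Lemmas 5 and 7.

Although Definitions 2 and 3 involve exponentially many sets, they can be tested efficiently.

**Algorithm 1: Testing the extension property**

*Input:* a DAG $G$ and a cover $\mathcal C$.

1. Test Lemma 3(ii) for all $v\in C\in\mathcal C$. Reject if it fails.
2. List the v-structures of $G$ whose three vertices form a covered set.
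3. Find a DAG $H$ with skeleton $\Gamma$ and exactly these v-structures. Reject if there is none.
4. Accept and return $H$ if its families are covered and the ordered statements of $G$ are d-separations in $H$. Otherwise reject.

**Theorem 2.** Algorithm 1 decides the extension property, and returns a core when it holds, in time polynomial in $n$ and $|\mathcal C|$.

*Proof.* Steps 1, 2 and 4 need polynomially many graph searches and inclusion tests. For Step 3, orient the listed v-structures, reject if this creates another one, and apply the polynomial-time extension algorithm of Dor and Tarsi [21].

By (F1), a nonempty set $T$ is a star of a DAG $K$ exactly when no two of its vertices are d-separated in $K_T$ by the remaining ones. DAGs with the same skeleton and v-structures have the same d-separations [22]. Being a star therefore depends only on the skeleton and v-structures of $K_T$.

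Suppose that a core exists. Its stars of sizes two and three show that it has the skeleton and v-structures required in Step 3. Every $H$ found there has the same stars and d-separations as this core, and so passes Step 4.

Conversely, suppose that $H$ passes Step 4. Then $I(G)\subseteq I(H)$, and all stars of $H$ are covered. For covered $T$, the graphs $G_T$ and $H_T$ have the same skeleton and v-structures. So $T$ is a star of both or of neither, and $H$ is a core. Lemma 3 and Theorem 1 complete the proof. ∎

## IV. Optimal Decomposition and Local Inference

### A. Exact Decompositions

To replace a network, local tables must also determine it. Call $\mathcal C$ an **exact decomposition** of $G$ if, for all finite state spaces, the map $P\mapsto(P_C)$ is a bijection from $\mathcal M(G)$ onto the admissible systems.

Recall that a *tree decomposition*, or junction tree, of a graph is a tree of vertex sets, called *bags*, with the junction property and with every vertex and edge in a bag. Every clique then lies in a bag. The treewidth $\operatorname{tw}$ is the least possible size of a largest bag, minus one.

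**Theorem 3.** The following statements are equivalent:

- (i) $\mathcal C$ is an exact decomposition of $G$;
- (ii) $\mathcal C$ is separating and covers every family of $G$;
- (iii) for every cluster $C$, the graph $G\langle C\rangle$ has a tree decomposition with covered bags, one of which contains $C$.

*Proof.* (i)⇔(ii). If $fa(v)$ is not covered, compare $\pi_{fa(v)}$ with independent fair bits on $fa(v)$, keeping all other variables constant. These are distinct members of $\mathcal M(G)$ with the same margins on $\mathcal C$. If all families are covered, the map is injective and $G$ is a core. Theorem 1 now gives the equivalence.

(ii)⇒(iii). Let $U\subseteq An(C)\setminus C$ be nonempty and connected in $G\langle C\rangle$, and suppose that $T=N(U)$ is covered. We claim that $T\cup x$ is covered for some $x\in U$.

By Lemma 1, $T$ is nonempty and we may work in $G\langle T\rangle$. If $T$ is a star with head $v$, then $v$ has a neighbour $x\in U$. This is a parent of $v$, so $T\cup x\subseteq fa(v)$ is covered. Otherwise some $(u,w,Z)$ splits $T$. Since $u$ and $w$ are connected through $U$, the set $Z$ contains some $x\in U$. This proves the claim.

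Start with the bag $C$. For each component $U$ of $G\langle C\rangle-C$, attach the bag $N(U)\cup x$ given by the claim. Every component of $U\setminus x$ has its neighbourhood inside this covered bag, so we can attach further bags recursively. The process ends with the required tree decomposition.

(iii)⇒(ii). For $v\in C$, the family $fa(v)$ is a clique of $G\langle C\rangle$, and hence is covered. Let $T\subseteq C$ be a nonempty non-star with last vertex $v$. Intersecting the bags with $An(T)$ gives a tree decomposition of $G\langle T\rangle$. Choose a bag $B_0\supseteq fa(v)$, and let $B$ be the bag containing $T$ that is nearest to $B_0$.

If $B=B_0$, choose $u\in T\setminus fa(v)$. Otherwise let $B'$ be the next bag towards $B_0$, and choose $u\in T\setminus B'$. Here $u\ne v$, because $v\in B'$.

Every path from $v$ to $u$ in $G\langle T\rangle$ first visits a parent of $v$, which lies in $B_0$. In the first case this parent is in $B\setminus\{u,v\}$. In the second case the path from that parent onwards meets $B\cap B'$, at a vertex other than $u$ and $v$. Hence $(u,v,B\setminus\{u,v\})$ splits $T$. ∎

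In particular, every junction tree of the moral graph is exact when its bags carry their marginal models, whether or not they are d-convex. Junction trees of different ancestral subnetworks may be superimposed freely, even if their union is cyclic. Up to clusters contained in other clusters, every exact decomposition arises in this way.

For $F\subseteq V$, let $G\langle F\rangle^+$ be $G\langle F\rangle$ with $F$ made complete.

**Corollary 1.** Let $\mathcal Q$ be a collection of query sets that includes all singletons. Among the exact decompositions that cover every member of $\mathcal Q$, the least possible size of the largest cluster is
$$1+\max_{F\in\mathcal Q}\operatorname{tw}\bigl(G\langle F\rangle^+\bigr).$$
In particular, the optimum over all exact decompositions is $1+\max_{v}\operatorname{tw}(G\langle v\rangle)$.

*Proof.* If $F\subseteq C$, restrict the tree in Theorem 3(iii) to $An(F)$. This is a tree decomposition of $G\langle F\rangle^+$ with covered bags, which gives the lower bound.

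Conversely, take as clusters all bags of optimal tree decompositions of the graphs $G\langle F\rangle^+$. For each such bag $C$, restricting its tree to $An(C)$ verifies Theorem 3(iii). ∎

Restricting a query to its ancestors is a standard device in inference. Corollary 1 shows that no exact decomposition has a smaller largest cluster than this device provides. For any fixed bound on cluster size, Bodlaender's algorithm [23] decides in polynomial time whether the bound can be met, and constructs a decomposition if so.

**Example 2.**

(a) Take $r\ge3$ sources and give each pair of them its own child. The sources form a clique in the moral graph. So every junction tree, including every d-decomposition tree of [1], has a cluster of size at least $r$. The optimum in Corollary 1 is 3, and it is attained by the cyclic cover formed by the families of the children.

(b) Take $v_1\to\dots\to v_n$ together with $v_1\to v_n$, where $n\ge4$. A set that contains $fa(v_n)$ but omits a vertex has an inducing path along the chain. So every d-convex decomposition has $V$ as a cluster. The moral graph has treewidth 2, and the optimum is again 3.

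### B. Local Inference

For an exact decomposition, the proof of Proposition 1 with $H=G$ computes all cluster margins from the conditional probability tables. Process the vertices in order. At $v$, first compute the table of $fa(v)$ from that of $pa(v)$. Then treat the clusters containing $v$ in increasing length of their shortest sequence in Lemma 3(iii), applying (3) to each. The conditional factor in (3) comes from a table that is already known.

Suppose that clusters have at most $k$ vertices and variables at most $d$ states. Each pair $v\in C$ then costs $O(d^k)$ arithmetic operations, for a total of $O(|\mathcal C|\,k\,d^k)$. This single pass is exact even when the cover is cyclic. Any query that lies in a cluster together with its evidence can be answered from that cluster alone.

## V. Conclusion and Discussion

We characterized the covers on which admissible local distributions always extend to a given Bayesian network. The criterion contains Vorob'ev's theorem, can be tested in polynomial time, and supplies an explicit extension. It also classifies the exact decompositions of a network and determines their optimal cluster size.

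Corollary 1 answers the cost question of [1] when cost is the size of the largest cluster and all exact decompositions are allowed. It does not optimize within the narrower class of d-decomposition trees.

The necessity proof uses the freedom to choose state spaces, and the assumption that every variable lies in a cluster. The corresponding characterizations for binary variables, for Gaussian networks, and for networks with wholly unobserved variables are not settled here.
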